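# On the proximal Gauss-Newton method for square roots of classification losses

Claude

*Autonomous unpublished manuscript*

**Abstract** A sum of positive losses becomes a nonlinear least squares problem once the square root of each loss is taken as a residual. The proximal Gauss-Newton method has been applied in this way to $\ell_1$-penalized logistic regression, although the residual need not be small. We ask what can be guaranteed for all data and all convex penalties, when the subproblems are solved exactly. Among positive decreasing $C^2$ losses with $\ell''>0$, the undamped method always contracts the error in the margins near a minimizer if and only if $(\log\ell)''<0$. The logistic loss satisfies this condition. For this loss and a fixed damping factor $\theta\in\,]0,1]$, we prove that a nontrivial cycle of period $m\ge2$ occurs on some problem if and only if $\theta>\tau_m$, where $\tau_1=1$ and $\tau_{m+1}=\tau_m-\tau_m^2/2$. The cycle can be chosen to be attracting and to capture the iterates started at the origin. Since $\tau_m\sim2/m$, no fixed damping works for all data. An explicit variable damping, which tends to one, restores global convergence of the margins.

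## 1 Introduction

Given vectors $a_1,\dots,a_N\in\mathbb R^d$, a positive loss $\ell$ and a convex penalty $J$, we study the problem

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^N\ell(\langle a_i,x\rangle)+J(x)=:\Phi(x).\tag{$\mathcal P$}$$

In binary classification, $a_i$ is a feature vector multiplied by its label, and $\langle a_i,x\rangle$ is called its margin. With $F_i(x)=\sqrt{2\ell(\langle a_i,x\rangle)}$ we have $\Phi=\frac12\|F\|^2+J$. One can therefore apply the proximal Gauss-Newton method of Salzo and Villa [10], which we write with a damping factor $\theta\in\,]0,1]$:

$$\bar x_n\in\arg\min_x\ \tfrac12\|F(x_n)+F'(x_n)(x-x_n)\|^2+J(x),\qquad x_{n+1}=x_n+\theta(\bar x_n-x_n).\tag{1}$$

Porta, Villa, Viola and Zach [8, Section 3.1] use this reformulation as a test for an inexact version of (1) with $\theta=1$. Up to a constant factor, their model has the logistic loss $\ell(t)=\log(1+e^{-t})$ and $J=2\|\cdot\|_1$. They report good performance. However, the theorems of [8, 10] require a small residual, and the hypothesis of [8] fails already for two samples (see Section 3.1). This leads to our question: *which convergence properties of (1) follow from the loss alone, whatever the data and the penalty?*

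For smooth problems, the local rate of Gauss-Newton methods is known to be a spectral radius which compares the Hessian with its approximation (see the survey [5]). Orvieto and Xiao [7] derive step sizes for gradient methods from the square root of a single loss. The quotient $\ell\ell''/\ell'^2$, which governs our local result, appears in [3] for a different purpose. As for global behaviour, Meng, Orvieto, Cao and De Sa [4] construct logistic regression problems on which gradient descent has stable cycles at locally stable step sizes. Newton's method with any fixed damping can diverge when the curvature decays quickly at infinity (see, e.g., [12, Proposition D.3]).

We show that strict log-concavity of the loss is exactly what makes a residual condition unnecessary. Our main result then determines, for the logistic loss, all pairs of a damping factor and a period for which (1) can cycle. The thresholds are

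$$\tau_1=1,\qquad \tau_{m+1}=\tau_m-\tfrac12\tau_m^2,\qquad\text{so that}\quad \tau_2=\tfrac12,\quad\tau_3=\tfrac38,\quad\tau_4=\tfrac{39}{128}.\tag{2}$$

The numbers $1-\tau_m$ are those of Moser's optimal stopping problem [6]. To our knowledge, no such characterization was available for this method. Two ideas in the proofs have precedents. Goujaud, Taylor and Dieuleveut [2] reduce the search for cycles of the heavy-ball method to a symmetric convex feasibility problem. Our variable damping is modelled on the damped Newton steps for generalized self-concordant functions [1, 11], but it needs no bound on a third derivative.

## 2 The method and its convergence analysis

Let $A$ be the matrix with rows $a_i^\top$. Throughout this section we assume that

$$\begin{cases}\ell:\mathbb R\to\,]0,+\infty[\ \text{ is of class } C^2,\text{ with }\ell'<0\text{ and }\ell''>0,\\ J:\mathbb R^d\to\mathbb R\cup\{+\infty\}\text{ is proper, convex and lower semicontinuous,}\end{cases}\tag{A1}$$

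$$\begin{cases}\Phi\text{ has a minimizer }x_*,\\ \text{the subproblem in (1) has a solution for every }x_n.\end{cases}\tag{A2}$$

The last condition holds if $A$ is injective, if $J=0$, or if $J$ is coercive. The Gauss-Newton matrix is

$$H(x)=F'(x)^\top F'(x)=\sum_{i=1}^Nw(\langle a_i,x\rangle)\,a_ia_i^\top,\qquad w=\frac{\ell'^2}{2\ell}.$$

We measure errors by $\|v\|_*=\langle v,H(x_*)v\rangle^{1/2}$. This is a weighted Euclidean norm of $Av$, and it is a norm of $v$ when $A$ is injective. We also set

$$q_*=\max_i\left|1-\frac{2\ell\ell''}{\ell'^2}(\langle a_i,x_*\rangle)\right|.$$

**Definition 1** An *$m$-cycle* consists of $m$ distinct consecutive iterates $x_0,\dots,x_{m-1}$ of (1) with $x_m=x_0$. It is *nontrivial* if these points are not all minimizers of $\Phi$. It is *attracting* if, near these points, (1) is given by a $C^1$ map $G$ and $(G^m)'(x_0)$ has spectral radius less than one.

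We begin with the local result.

**Theorem 1** *Assume* (A1)–(A2) *and $(\log\ell)''<0$. Then $q_*<1$. For every $q\in\,]q_*,1[$ there is $r>0$, depending only on $\ell$, $Ax_*$ and $q$, such that for every $\theta\in\,]0,1]$*

$$\|x_n-x_*\|_*<r\quad\Longrightarrow\quad\|x_{n+1}-x_*\|_*\le(1-\theta+\theta q)\,\|x_n-x_*\|_*.\tag{3}$$

*Conversely, if $\ell$ satisfies* (A1) *and $(\log\ell)''\ge0$ at some point, there is a problem with $d=N=1$ on which (3) with $\theta=1$ fails for all $q<1$ and $r>0$.*

Our main result concerns the behaviour away from the minimizers.

**Theorem 2** *Let $m\ge2$ and $\theta\in\,]0,1]$.*

*(i) Assume* (A1)–(A2)*, and let $\ell$ be log-concave. If $\theta\le\tau_m$, then (1) has no nontrivial $m$-cycle.*

*(ii) Let $\ell$ be the logistic loss, and let $J=0$ or $J=2\|\cdot\|_1$. If $\theta>\tau_m$, there is a data set in $\mathbb R^{m+1}$ for which $\Phi$ has a unique minimizer and the sequence (1) started at $x_0=0$ converges to an attracting $m$-cycle. The same holds for all sufficiently close data and starting points.*

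From $1/\tau_{m+1}=1/\tau_m+1/(2-\tau_m)$ we get $\tau_m\le2/(m+1)$ and $m\tau_m\to2$. Hence every fixed damping factor fails on some logistic regression problem, and the shortest possible period is asymptotic to $2/\theta$ as $\theta\to0$. The undamped method admits every period $m\ge2$. The following rule avoids all cycles and requires neither a line search nor problem constants.

**Theorem 3** *Assume* (A1)–(A2) *and $(\log\ell)''<0$, and let $x_0\in\operatorname{dom}J$. In (1), replace $\theta$ by*

$$\theta_n=\frac1{1+\omega_n},\qquad\omega_n=2\max_i\frac{|F_i'(x_n)(\bar x_n-x_n)|}{F_i(x_n)}.$$

*Then $\Phi(x_n)$ is nonincreasing, $\theta_n\to1$ and $Ax_n\to Ax_*$. For every $q>q_*$ we have $\|x_{n+1}-x_*\|_*\le q\|x_n-x_*\|_*$ for all large $n$.*

The proofs are given at the end of the section, after three propositions. For $t,s\in\mathbb R$ define

$$\rho(t,s)=\theta\ell'(t)+w(t)(s-t),\qquad\sigma=\sigma(t,s)=-\frac{\ell'(t)}{\ell(t)}(s-t),$$

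so that

$$\rho(t,s)(s-t)=\ell(t)\left(\tfrac12\sigma^2-\theta\sigma\right).\tag{4}$$

If $\ell$ is convex and log-concave, the tangent inequalities for $\ell$ and $\log\ell$ read

$$\ell(t)(1-\sigma)\le\ell(s)\le\ell(t)e^{-\sigma}.\tag{5}$$

Consider one step of (1) from $x$, through $\bar x$, to $x^+$. Write $t=Ax$, $\bar t=A\bar x$ and $t^+=Ax^+$. The optimality condition of the subproblem is

$$-\sum_i\big[\ell'(t_i)+w(t_i)(\bar t_i-t_i)\big]a_i=-\frac1\theta\sum_i\rho(t_i,t_i^+)\,a_i\in\partial J(\bar x).\tag{6}$$

For $x\in\operatorname{dom}J$, convexity of $J$ then gives

$$J(x^+)-J(x)\le\theta\big(J(\bar x)-J(x)\big)\le-\frac1\theta\sum_i\rho(t_i,t_i^+)(t_i^+-t_i).\tag{7}$$

Summing (7) along a cycle leads to the function

$$E(t)=\sum_{k=0}^{m-1}\rho(t_k,t_{k+1})(t_{k+1}-t_k),\qquad t\in\mathbb R^m.$$

Here $t$ lists the margins of a single sample along the cycle, and coordinates in $\mathbb R^m$ are indexed modulo $m$.

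**Proposition 1** *Let $m\ge2$. If $\ell$ satisfies* (A1)*, is log-concave, and $\theta\le\tau_m$, then $E(t)>0$ for every nonconstant $t\in\mathbb R^m$. If $\ell$ is the logistic loss and $\theta>\tau_m$, then $E(t)<0$ for some $t\in\mathbb R^m$.*

**Proof** Put $\ell_k=\ell(t_k)$, $\sigma_k=\sigma(t_k,t_{k+1})$ and $E_k=\ell_k(\frac12\sigma_k^2-\theta\sigma_k)$. By (4), $E=\sum_kE_k$. Let $\theta\le\tau_m$, so that $\theta\le\frac12$, and let $t$ be nonconstant.

Suppose first that $\sigma_k\ge-\frac32$ for all $k$. The function $(e^u-1-u)/u^2$ is increasing and is smaller than $0.9$ at $u=\frac32$. Thus (5) gives $\ell_{k+1}\le\ell_k(1-\sigma_k+0.9\sigma_k^2)$. Summing over the period, we find $\sum_k\ell_k\sigma_k\le0.9\sum_k\ell_k\sigma_k^2$. Therefore

$$E\ge\left(\tfrac12-0.9\,\theta\right)\sum_k\ell_k\sigma_k^2>0.$$

Otherwise, after a cyclic shift, $\sigma_0<-\frac32$, and then $E_0>\frac98\ell_0$. For $1\le k\le m-1$ we have $\tau_{m-k}\ge\theta$. The left inequality in (5) and the recursion (2) give

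$$E_k+(\tau_{m-k}-\theta)\ell_{k+1}\ \ge\ \ell_k\left(\tfrac12\sigma_k^2+\tau_{m-k}(1-\sigma_k)-\theta\right)\ \ge\ (\tau_{m-k+1}-\theta)\ell_k,\tag{8}$$

since the middle expression is smallest at $\sigma_k=\tau_{m-k}$. These inequalities telescope to

$$\sum_{k=1}^{m-1}E_k\ge(\tau_m-\theta)\ell_1-(1-\theta)\ell_0\ge-\ell_0,$$

so again $E>0$.

Now let $\ell$ be logistic. Define $T_1=1$ and $T_{k+1}=(1-\tau_{m-k})T_k$ for $1\le k\le m-1$. Then $T_1,\dots,T_{m-1}>0$ and $T_m=0$. Take $t_0=\sqrt\Lambda$ and $t_k=-\Lambda T_k$ for $1\le k\le m-1$, and let $\Lambda\to\infty$. By the estimates in Section 4, $E_0=O(\Lambda^2e^{-\sqrt\Lambda})$, while $\ell_k/\Lambda\to T_k$ and $\sigma_k\to\tau_{m-k}$ for $1\le k\le m-1$. After division by $\Lambda$, both inequalities in (8) become equalities in the limit. Hence $E(t)/\Lambda\to\tau_m-\theta$, which is negative if $\theta>\tau_m$. $\square$

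The extremal sample is badly misclassified, is corrected gradually, and is then misclassified again in a single step, during which its weight $w$ is negligible. We next show that one such sample can always be completed to a data set with a cycle.

In the next two propositions $\ell$ is logistic and $J=0$. It is convenient to allow *weighted* data sets, in which each vector $a$ has a real multiplicity $\pi_a>0$. Put

$$R(x,y)=\sum_a\pi_a\,\rho(\langle a,x\rangle,\langle a,y\rangle)\,a.$$

This function is affine in $y$, with linear part $H(x)$. If the data span the space, the step $y=G(x)$ of (1) is the unique solution of $R(x,y)=0$. It depends smoothly on $x$, the data and the weights.

Let $e_0,\dots,e_{m-1}$ be the standard basis of $\mathbb R^m$ and let $\mathbf 1=\sum_ke_k$. Let $P$ be the orthogonal projection onto $Y=\mathbf 1^\perp$, and let $\Delta=e_0+Y$.

**Proposition 2** *Let $m\ge 2$ and $\theta>\tau_m$. There is a weighted data set in $\mathbb R^m$, containing all the vectors $\pm e_k$, such that the smooth map $G_0:\Delta\to\Delta$ defined by $PR(x,G_0(x))=0$ satisfies*

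$$G_0(e_k)=e_{k+1}\quad\text{and}\quad G_0'(e_k)=0\qquad\text{for all }k.$$

**Proof** Let $S$ be the cyclic shift, $(St)_j=t_{j+1}$. Let

$$\eta(t,s)=\partial_t\rho(t,s)=\theta\ell''(t)-w(t)+w'(t)(s-t).$$

For $t\in\mathbb R^m$ write $\rho_k=\rho(t_k,t_{k+1})$ and $\eta_k=\eta(t_k,t_{k+1})$, and define

$$\Psi(t)=\Big(\sum_k\rho_k\,PS^kt,\ \ \sum_k\eta_k\,(PS^kt)(PS^kt)^\top\Big)\in Y\times\mathcal S,$$

where $\mathcal S$ is the space of symmetric matrices $Q$ with $Q\mathbf 1=0$. We claim that every element of $Y\times\mathcal S$ is a finite nonnegative combination of values of $\Psi$.

If this is false, the separation property recalled in Section 4 gives a nonzero pair $(v,Q)\in Y\times\mathcal S$ such that

$$\sum_k\Big(\rho_k\langle v,S^kt\rangle+\eta_k\langle QS^kt,S^kt\rangle\Big)\ge0\qquad\text{for all }t\in\mathbb R^m.\tag{9}$$

Take $t=\zeta e_0+\Lambda b$, where $\zeta\in\mathbb R$, $b_0=0$ and $b_j\ne0$ for $j\ne0$, and let $\Lambda\to\infty$. The functions $\ell'(s)$, $\ell''(s)$, $sw(s)$ and $sw'(s)$ are bounded, so $\rho_k$ and $\eta_k$ stay bounded for $k\ne0$. On the other hand,

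$$\rho_0=\Lambda w(\zeta)b_1+O(1),\qquad\eta_0=\Lambda w'(\zeta)b_1+O(1).$$

Dividing (9) by $\Lambda^3$, we obtain $w'(\zeta)\,b_1\langle Qb,b\rangle\ge0$. Since $w'$ takes both signs, $\langle Qb,b\rangle=0$. By continuity this holds on the whole hyperplane $\{b_0=0\}$. Together with $Q\mathbf 1=0$, it forces $Q=0$.

Now divide (9) by $\Lambda^2$. We obtain $b_1\langle v,b\rangle\ge0$, again on the whole hyperplane $\{b_0=0\}$. Hence $v_j=0$ for $j\notin\{0,1\}$, and $v_1\ge0$. As $v$ is a nonzero element of $Y$, we conclude that $v=v_1(e_1-e_0)$ with $v_1>0$. But then (9) says that $E\ge0$ on $\mathbb R^m$, contrary to Proposition 1. This proves the claim.

Apply the claim to $-\Psi(e_0)-\Psi(-e_0)$. We get finitely many vectors $t$, among them $\pm e_0$, and weights $\pi_t>0$ with $\sum_t\pi_t\Psi(t)=0$. Take as data all the shifts $S^kt$, each with weight $\pi_t$. They span $\mathbb R^m$, so $PH(x)$ is invertible on $Y$ and $G_0$ is well defined and smooth.

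The two components of $\sum_t\pi_t\Psi(t)=0$ state that $PR(e_0,e_1)=0$ and $P\,\partial_xR(e_0,e_1)P=0$. Thus $G_0(e_0)=e_1$ and, by implicit differentiation, $G_0'(e_0)=0$. The data are invariant under $S$, so the same holds at every $e_k$. $\square$

To remove the restriction to $\Delta$, we use a pair of opposite samples with large weights. For $c>0$ define

$$f(z)=e^c\ell(z)+\ell(-z),\qquad W(z)=e^cw(z)+w(-z),\qquad h(z)=z-\theta\frac{f'(z)}{W(z)}.$$

Since $f'(c)=0$, we have $h(z)-c=(1-\theta f''(\zeta)/W(z))(z-c)$ for some $\zeta$ between $z$ and $c$. As $c\to0$, the quotient $f''(\zeta)/W(z)$ tends to $\ell''(0)/w(0)=2\log2\in\,]0,2[$, uniformly for $z,\zeta\in[0,2c]$. We can therefore fix $c>0$ and $\mu\in\,]0,1[$ such that

$$|h(z)-c|\le\mu|z-c|\qquad\text{for all }z\in[0,2c].\tag{10}$$

**Proposition 3** *Consider a weighted data set spanning $\mathbb R^d$, with associated function $R$. Let $u\ne0$, and let $P_u$ be the orthogonal projection onto $u^\perp$. Add the sample $u$ with weight $Ke^c$ and the sample $-u$ with weight $K$. As $K\to\infty$, the iteration map of the enlarged data set converges, in $C^1$ on compact sets, to the map $x\mapsto y$ defined by*

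$$P_uR(x,y)=0,\qquad\langle u,y\rangle=h(\langle u,x\rangle).\tag{11}$$

**Proof** Let $z=\langle u,x\rangle$. The two new samples add $KW(z)(\langle u,y\rangle-h(z))\,u$ to $R(x,y)$. The new step therefore solves

$$P_uR(x,y)=0,\qquad W(z)\big(\langle u,y\rangle-h(z)\big)+\frac{\langle u,R(x,y)\rangle}{K\|u\|^2}=0.$$

This is a linear system in $y$ whose coefficients are smooth in $(x,1/K)$. At $1/K=0$ it reduces to (11), which is nonsingular because $H(x)$ is positive definite on $u^\perp$. Its solution is thus smooth in $(x,1/K)$ up to $1/K=0$. $\square$

We can now prove the three theorems.

**Proof (Theorem 1)** The assumptions give $0<\ell\ell''/\ell'^2<1$, so $q_*<1$. Let $t^*=Ax_*$. We have $-\sum_i\ell'(t_i^*)a_i\in\partial J(x_*)$. By (6) and the monotonicity of $\partial J$,

$$\sum_i\big[\ell'(t_i)-\ell'(t_i^*)+w(t_i)(\bar t_i-t_i)\big](\bar t_i-t_i^*)\le0.\tag{12}$$

Write $\ell'(t_i)-\ell'(t_i^*)=\ell''(\zeta_i)(t_i-t_i^*)$ with $\zeta_i$ between $t_i$ and $t_i^*$. Then (12) becomes

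$$\sum_iw(t_i)(\bar t_i-t_i^*)^2\le\sum_iw(t_i)\Big(1-\frac{\ell''(\zeta_i)}{w(t_i)}\Big)(t_i-t_i^*)(\bar t_i-t_i^*),$$

and the Cauchy-Schwarz inequality gives

$$\sum_iw(t_i)(\bar t_i-t_i^*)^2\le\max_i\Big|1-\frac{\ell''(\zeta_i)}{w(t_i)}\Big|^2\ \sum_iw(t_i)(t_i-t_i^*)^2.$$

As $t\to t^*$, the maximum tends to $q_*^2$ and $w(t_i)/w(t_i^*)\to1$. Hence $\|\bar x-x_*\|_*\le q\|x-x_*\|_*$ for $t$ close to $t^*$. Since $x^+=(1-\theta)x+\theta\bar x$, (3) follows.

Conversely, suppose that $(\log\ell)''(s)\ge0$. Take $a_1=1$ and $J(x)=-\ell'(s)x$, so that $x_*=s$. The undamped step is $G(x)=x-(\ell'(x)-\ell'(s))/w(x)$, and $G'(s)=1-2\ell(s)\ell''(s)/\ell'(s)^2\le-1$. $\square$

**Proof (Theorem 2)** (i) Suppose that $x_m=x_0$. Expanding the recursion (1) shows that each $x_k$ is a convex combination of $\bar x_0,\dots,\bar x_{m-1}$. In particular, $x_k\in\operatorname{dom}J$. Summing (7) over the cycle gives

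$$\sum_{i=1}^NE\big(\langle a_i,x_0\rangle,\dots,\langle a_i,x_{m-1}\rangle\big)\le0.$$

By Proposition 1, every margin is constant along the cycle, so $A\bar x_k=Ax_k$ for all $k$. Then (6) says that each $\bar x_k$ minimizes $\Phi$. By convexity, so does each $x_k$.

(ii) We proceed in four steps. The penalty is zero in the first three.

*Step 1: an attracting cycle in $\mathbb R^m$.* Apply Proposition 3 to the data of Proposition 2, with $u=c\mathbf 1$. Since $\Delta=\{\langle u,x\rangle=c\}$ and $h(c)=c$, the limit map (11) coincides with $G_0$ on $\Delta$. It therefore has the cycle $e_0,\dots,e_{m-1}$. At these points its derivative vanishes on $Y$ and acts on $\mathbb R^m/Y$ as multiplication by $h'(c)$. By (10), $|h'(c)|<1$, so the cycle is attracting. By Lemma 1 in Section 4, for large $K$ the iteration map $G$ of the enlarged data set has an attracting $m$-cycle $C$. Fix such a $K$ and a point $p\in C$.

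*Step 2: starting from the origin.* We pass to variables $(x,z)\in\mathbb R^m\times\mathbb R$ and replace each sample $a$ by $(a,0)$. Put $z_1=h(0)$ and $I=[(1-\mu)c,(1+\mu)c]$. By (10), the orbit of $z_1$ under $h$ stays in $I$ and converges to $c$. Add $2m$ samples of weight one whose margins are the linear functions

$$\Lambda\big(z\pm\varepsilon(x_j-p_jz/z_1)\big),\qquad j=0,\dots,m-1,\tag{13}$$

where $x_j$ and $p_j$ denote coordinates. Fix $\varepsilon>0$ so small that, for some $\delta>0$, all these margins are at least $\delta\Lambda$ on a bounded neighbourhood $U$ of $C\times I$.

Let $G_\Lambda$ be the limit map (11) for these data and $u=(0,1)$. On $U$, the contributions of the samples (13) to the coefficients of (11), and to their derivatives, are exponentially small in $\Lambda$. Hence, as $\Lambda\to\infty$, $G_\Lambda$ converges in $C^1(U)$ to the product map $(x,z)\mapsto(G(x),h(z))$. Under this map, the orbit of $(p,z_1)$ stays in $C\times I$ and converges to the attracting cycle $C\times\{c\}$.

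At the origin all margins vanish. Thus $G_\Lambda(0)=(y,z_1)$, where $y$ solves

$$\sum_a\pi_a\,\rho(0,\langle a,y\rangle)\,a+2w(0)\Lambda^2\varepsilon^2(y-p)=0,$$

the sum being over the samples of Step 1. It follows that $G_\Lambda(0)\to(p,z_1)$. By Lemma 1 we can fix $\Lambda$ such that the orbit of the origin under $G_\Lambda$ converges to an attracting $m$-cycle. By Proposition 3 and Lemma 1, this remains true for the actual iteration map once the samples $(0,\pm1)$ are added with large enough weights. The cycle can be taken arbitrarily close to $C\times\{c\}$.

*Step 3: integer multiplicities.* By Lemma 1 we may replace the weights by nearby rational numbers. Multiplying them by a common denominator does not change the iteration and gives an ordinary data set with repetitions. It contains all coordinate vectors with both signs. Hence $\Phi$ is coercive and strictly convex, and has a unique minimizer.

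*Step 4: the $\ell_1$ penalty.* The points $\bar x_k=x_k+(x_{k+1}-x_k)/\theta$ associated with the cycle are nonzero, because their last coordinate is close to $c$. The unpenalized iteration commutes with invertible linear changes of variables. We may therefore assume that no $\bar x_k$ has a zero coordinate.

Repeat the whole data set $\nu$ times and take $J=2\|\cdot\|_1$. If $\bar x(x)$ and $H(x)$ refer to the unpenalized problem before repetition, the new subproblem has the solution

$$\bar x^{\nu}(x)=\bar x(x)-\tfrac2\nu H(x)^{-1}s,\qquad s\in\partial\|\cdot\|_1\big(\bar x^{\nu}(x)\big).$$

Since $s$ is bounded, $\bar x^{\nu}\to\bar x$ uniformly on compact sets. Near each point of the cycle, $s$ is a constant sign vector for large $\nu$, so there the convergence is in $C^1$. Lemma 1 applies once more.

For either penalty, the step is continuous in $x$ and in the data, and smooth near the cycle. Lemma 1 therefore also gives the last assertion of the theorem. Coercivity and strict convexity persist because nearby data still span the space positively. $\square$

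**Proof (Theorem 3)** Consider one step, drop the index $n$, and put $\sigma_i=\sigma(t_i,t_i^+)$. By the definition of $\omega$, we have $\max_i|\sigma_i|=\omega/(1+\omega)\le\min\{1,\omega\}$. For $|\sigma|\le1$ it holds that $e^{-\sigma}-1+\sigma\le\frac12\sigma^2(1+|\sigma|/2)$. Combining this with (4), (5) and (7), we find

$$\Phi(x^+)-\Phi(x)\le\sum_i\ell(t_i)\Big(e^{-\sigma_i}-1+\sigma_i-\frac{1+\omega}2\sigma_i^2\Big)\le-\frac{\omega^3}{4(1+\omega)^2}\min_i\ell(t_i).\tag{14}$$

The optimality of $x_*$ gives

$$\Phi(x)-\Phi(x_*)\ge\sum_i\big[\ell(t_i)-\ell(t_i^*)-\ell'(t_i^*)(t_i-t_i^*)\big],$$

and the right-hand side is coercive in $t$ because $\ell''>0$. Thus $(Ax_n)$ is bounded. Summing (14) yields $\omega_n\to0$, so $\theta_n\to1$ and $A\bar x_n-Ax_n\to0$.

By (12), every cluster point $t$ of $(Ax_n)$ satisfies $\sum_i(\ell'(t_i)-\ell'(t_i^*))(t_i-t_i^*)\le0$, which forces $t=t^*$. The rate follows from (3). $\square$

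## 3 Examples

### 3.1 Binary classification

Let $\ell$ be logistic, $d=1$ and $J=0$. Take $k$ samples equal to $1$ and one sample equal to $-1$, so that $x_*=\log k$.

For $k=1$ we can compare Theorem 1 with [8, Theorem 1]. That result requires $\beta^2\alpha L(\kappa(1+\sqrt2)+1)<1$, where $\alpha=\|F(x_*)\|$, $\beta=\|F'(x_*)^\dagger\|$, $\kappa=\beta\|F'(x_*)\|$, and $L$ is a Lipschitz constant of $F'$. Here $\kappa=1$ and $L\ge\|F''(0)\|$, whence

$$\beta^2\alpha L\ge2\log2-1>0.38>\frac1{2+\sqrt2}.$$

The residual condition thus fails on every neighbourhood of $x_*$. Theorem 1 applies, and $q_*=2\log2-1$ is the exact rate of the undamped method.

For general $k$, the derivative of the iteration map at $x_*$ is

$$1-\theta\,\frac{k/(k+1)}{k\,w(\log k)+w(-\log k)},$$

which tends to $1-2\theta$ as $k\to\infty$. Every factor $\theta>1$ therefore makes the minimizer repelling for some data. In this sense, the first term $\tau_1=1$ of (2) is the threshold for local convergence.

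Theorem 1 also covers the $\varepsilon$-approximate steps of [8, Definition 2], provided that $A$ is injective and $\kappa\varepsilon_0<1-q_*$. Indeed, their error in the norm $\|\cdot\|_*$ is at most $\kappa(\varepsilon_0+\varepsilon_1\|x-x_*\|)\|x-x_*\|_*$. We make no claim about a prescribed number of inner iterations.

The data in Theorem 2(ii) are obtained by separation and limiting arguments, with no bound on their number or scale. They rule out a general guarantee, but do not suggest that cycles are frequent in practice.

### 3.2 More than two classes

The local result depends on the loss being a function of one margin. Consider the cross-entropy loss for three classes with scores $(0,x_2,x_3)$, no penalty, and one square-root residual per sample. Take $k\ge1$ samples of the first class and one sample of each other class. At the minimizer, the second and third classes have probability $1/(k+2)$, and $F'$ is injective.

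By symmetry, $v=(1,-1)$ is an eigenvector of both the Hessian and the Gauss-Newton matrix. The two quadratic forms take at $v$ the values $2$ and $1/\log(k+2)$, respectively. The derivative of the iteration map therefore has the eigenvalue

$$1-2\theta\log(k+2).$$

For $\theta=1$ this is less than $-1$ already when $k=1$. For any fixed $\theta>0$, it is less than $-1$ when $k$ is large.

## 4 Auxiliary results

We record here the elementary facts used above. For the logistic loss,

$$\ell'(t)=-\frac1{1+e^t},\qquad\ell''(t)=\frac{e^t}{(1+e^t)^2},\qquad\frac{\ell\ell''}{\ell'^2}(t)=e^t\log(1+e^{-t})\in\,]0,1[.$$

Hence $\ell$ satisfies (A1) and $(\log\ell)''<0$. Moreover $\ell''\le|\ell'|\le\min\{1,\ell\}$, and $w'=w\,(2\ell''/\ell'-\ell'/\ell)$ gives $|w'|\le3w$. As $t\to+\infty$, the functions $\ell,\ell',\ell'',w,w'$ are $O(e^{-t})$. As $t\to-\infty$, we have $\ell(t)\sim|t|$, $\ell'(t)\to-1$ and $w(t)\sim1/(2|t|)$. In particular, $tw(t)$ and $tw'(t)$ are bounded. Since $w$ is positive and tends to zero at both ends of the line, $w'$ takes both signs.

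A convex cone in a finite-dimensional space, other than the whole space, lies in a closed half-space whose boundary contains the origin [9, Corollary 11.7.3].

The last fact is the standard persistence of attracting cycles.

**Lemma 1** *Let $G$ be continuous, and let the orbit of $\xi$ under $G$ converge to an attracting $m$-cycle $C$. Suppose that $\xi_\nu\to\xi$, and that $G_\nu\to G$ uniformly on a neighbourhood of the closure of this orbit and in $C^1$ near $C$. Then, for large $\nu$, the orbit of $\xi_\nu$ under $G_\nu$ converges to an attracting $m$-cycle $C_\nu$, and $C_\nu\to C$.*

**Proof** Fix $p\in C$. Choose a norm, a number $\lambda<1$ and a small closed ball $B$ centred at $p$ such that $\|(G^m)'\|<\lambda$ on $B$. For large $\nu$, the map $G_\nu^m$ is a $\lambda$-contraction of $B$ into itself. Its fixed point tends to $p$, and so generates an attracting $m$-cycle close to $C$. Some iterate $G^n(\xi)$ lies in the interior of $B$. For large $\nu$, so does $G_\nu^n(\xi_\nu)$. $\square$
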